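# Differential Privacy for Free, Without the Heuristic: Provably Independent Rounding in Approximate Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-case noise analysis for CKKS assumes that every rounding step draws fresh, independent randomness, although evaluation is deterministic and reuses the same keys. This heuristic stands between CKKS noise and a guarantee of Differential Privacy (DP).

We prove the heuristic for RNS-CKKS with one key-switching digit per prime and a sufficiently long special modulus, even given the secret and evaluation keys. It holds for every circuit of $k$ gates satisfying a linear independence condition, provided the modulus has $3k$ spare primes. This modulus length is optimal up to a constant factor when $k$ is polynomial in the ring dimension $N$. For a class of accumulating programs that includes momentum gradient descent, $k$ is the size of a single record's computation, whatever the number of records or iterations.

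We deduce that a deterministic encrypted training circuit for strongly convex linear models with polynomial loss is statistically $(\varepsilon,\delta)$-DP against a semi-honest key holder who receives the output ciphertexts. With $n$ records in dimension $d$, its squared error is $\tilde O(d/(\varepsilon n)^2)$, the rate of a trusted curator. No noise is added. This application encrypts the features twice, needs a checkable condition on the secret key, and requires $n$ to exceed a large polynomial in $N$, $d$, $1/\varepsilon$ and $\ln(1/\delta)$.

**Keywords:** Differential Privacy · Homomorphic Encryption · Noise Analysis · Randomness Extraction

## 1 Introduction

Homomorphic Encryption (HE) hides data from the party that computes on it. Differential Privacy limits what the result reveals about any one record. The CKKS scheme [7] leaves its noise in the decrypted result, and Ogilvie [20] asked whether this noise gives DP at no extra cost. Modelling the output as a Gaussian with data-dependent variance, she obtained $\varepsilon\approx2$ for ridge regression. She also cautioned that the underlying independence assumptions must be understood before such figures can be treated as guarantees.

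There is reason to doubt these assumptions. A CKKS evaluator tosses no coins. Its rounding errors are functions of the input ciphertexts and the evaluation key, and an iterative algorithm reuses both. The input to a late multiplication even depends on the key that will be applied to it.

In this work, we ask: *are the rounding errors of a deep, deterministic computation really independent, and is that enough for privacy?*

Our starting point is that the relinearization key is also a hash function. Key switching takes the inner product of a vector of digits with a random vector in the key. While the digit vectors are linearly independent, the results are independent and uniform, even if the queries are adaptive. Applying this to *two* runs of a circuit shows that the circuit is a randomness extractor whose seed is the key. It extracts its rounding errors from the parts of the inputs that are discarded as the modulus shrinks. The seed of a strong extractor can be revealed and reused, so the argument extends to long computations and to adversaries who know the keys.

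### 1.1 Contributions

All results concern the scheme and parameter conditions of Section 2.2.

- **The heuristic for general circuits (Theorem 1).** Consider a non-redundant circuit of $k$ relinearizations, automorphisms and rescalings, wired in any way. With $3k$ spare primes, the joint law of all decrypted wires is statistically close to the heuristic one. A modulus of $\Omega(k\log N)$ bits is necessary (Proposition 1).
- **The heuristic for long programs (Theorem 2).** For the accumulating programs of Section 3.4, the number of spare primes is independent of the total size and depth. Moreover, the final ciphertexts reveal essentially nothing beyond their decryptions.
- **Privacy for free (Theorems 3 and 4).** With sufficiently many records and a regular secret key, summed rounding errors give DP against the key holder. For strongly convex polynomial losses of any fixed degree, we reach the central-model error rate up to logarithms. Message-dependent variance costs nothing here, because we argue one iteration at a time.

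Theorems 1 and 2 have explicit constants and use no computational assumption when inputs have uniform masks. The privacy theorems are asymptotic, and their threshold on $n$ is far beyond practical sizes. We do not treat bootstrapping or the single-digit key switching used in [20], so we do not certify the numerical budgets reported there.

### 1.2 Related Work

**Noise Analysis** Average-case analyses of CKKS and BGV [8,18] model rounding terms as independent and uniform, and then apply central limit arguments. Gao and Zheng [11] show that products of noise terms have heavy tails, and Biasioli et al. [4] revisit the average-case approach for BGV. We make no Gaussian assumption. We prove the earlier step, that the rounding terms are independent and uniform.

Fresh randomness can be obtained by changing the evaluator, through randomized decomposition [1,5] or rerandomization [3]. We know of no earlier proof for deterministic CKKS evaluation of unbounded depth.

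**DP and HE** The closest work is [20]. For linear aggregation, the LWE error itself can serve as DP noise [22,24]. Zhou et al. [25] obtain rigorous DP for encrypted gradient descent by having the client encrypt pre-sampled noise. DP noise is added in [16] to resist the attacks of [15], and in [14] for circuit privacy.

**Techniques** Lemma 4 is the collision argument behind the leftover hash lemma [13], and reusing a seed goes back to Nisan [19]. The privacy proof uses Mineka's coupling [17] to find a binomial mechanism [9] inside the noise. Upgrading a weak limit theorem through shift invariance follows an idea used in [21].

### 1.3 Paper Outline

Section 2 fixes the scheme. Section 3 proves the independence theorems, Section 4 derives privacy, and Section 5 treats gradient descent. Sections 6 and 7 conclude. Two probabilistic lemmas are proved in the appendices.

## 2 Background

### 2.1 Basic Notation

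Let $N\ge16$ be a power of two, $R=\mathbb Z[X]/(X^N+1)$, and $R_q=R/qR$. Write $K$ for the fraction field of $R$, and $R_{\mathbb R}=R\otimes\mathbb R$. We identify polynomials with their coefficient vectors. Thus $\|\cdot\|$ is the coefficient 2-norm, $\lfloor\cdot\rceil$ rounds each coefficient to the nearest integer, $[\cdot]_q$ is the centered residue, and $I=[-\frac12,\frac12]^N$.

The *slots* of $f$ are its values at the $N$ roots of $X^N+1$. They satisfy $\|f\|^2=N^{-1}\sum_\zeta|f(\zeta)|^2$.

Statistical distance is written $\mathrm{TV}$, and $\log$ has base 2. The letter $C$ denotes sufficiently large constants.

### 2.2 CKKS

We use RNS-CKKS [6] with a special modulus and one digit per prime [12]. All roundings are exact.

Let $q_1,\dots,q_L$ be distinct odd primes, $Q_l=q_1\cdots q_l$, and $P$ an odd special modulus. Fix a nonzero secret $s$ with coefficients in $\{-1,0,1\}$. A ciphertext at level $l$ is a pair $(b,a)\in R_{Q_l}^2$. Its *mask* is $a$, and its *phase*, or decryption, is $\mu=b+as$. The residue of a mask modulo $q_j$ is its $j$-th *limb*.

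A switching key for $s'$ consists of independent uniform $A_1,\dots,A_L\in R_{PQ_L}$ together with
$$B_j=-A_js+e_j+Pg_js'.$$
Here $g_j$ is $1$ modulo $q_j$ and $0$ modulo the other $q_i$. The errors $e_j$ are fixed, with coefficients bounded by $\bar e\ge1$. For $c\in R_{Q_l}$, define the *digit row* $u$ by $u_j=[c]_{q_j}$ for $j\le l$ and $u_j=0$ otherwise. Put
$$\mathsf{Switch}_{s'}(c)=\Big\lfloor P^{-1}\sum_j u_j(B_j,A_j)\Big\rceil \bmod Q_l .$$

A *circuit* may take $R$-linear combinations, add plaintexts and drop the top prime. These operations involve no rounding. It also has three kinds of *gates*.

- **Relinearization** maps $(d_0,d_1,d_2)=\sum_i\mathsf{ct}_i\otimes\mathsf{ct}_i'+\mathsf{ct}''$ to $(d_0,d_1)+\mathsf{Switch}_{s^2}(d_2)$.
- **An automorphism** $\sigma$ maps $(b,a)$ to $(\sigma(b),0)+\mathsf{Switch}_{\sigma(s)}(\sigma(a))$.
- **Rescaling** maps a ciphertext $\mathsf{ct}$ at level $l$ to $\lfloor\mathsf{ct}/q_l\rceil$ at level $l-1$.

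The first two are *switching gates*. A *multiplication* is a relinearization followed by a rescaling.

**CKKS Noise** The *rounding variable* of a gate is $\tau=\lfloor a^*\rceil-a^*$. Here $a^*=P^{-1}\sum_ju_jA_j$ for a switching gate, and $a^*=a/q_l$ for a rescaling. Let $\mu_{\rm in}$ be $d_0+d_1s+d_2s^2$, $\sigma(\mu)$ or $\mu$, according to the kind of gate. Substitution gives
$$\mu_{\rm out}=\mu_{\rm in}+\Big\lfloor\tau s+P^{-1}\sum_ju_je_j\Big\rceil\quad\text{(switching)},\qquad \mu_{\rm out}=\lfloor\mu_{\rm in}/q_l+\tau s\rceil\quad\text{(rescaling)}.\tag{1}$$
The *trace* of an evaluation lists the phases of all inputs and gate outputs.

**Definition 1 (Ideal model).** The *ideal trace* is generated by (1) with the term $P^{-1}\sum_ju_je_j$ omitted and with independent rounding variables. These are uniform on $I$ for switching gates, and uniform on $I\cap q^{-1}R$ for rescalings by $q$.

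This is the independence heuristic. The ideal trace depends only on $s$, the input phases and its own coins.

**Standing Assumptions** Let $k\ge1$ be an integer and $\kappa$ a statistical security parameter.

1. The *base primes* $q_1,\dots,q_{3k}$ are at least $64N$ and are never dropped or rescaled away.
2. $P\ge2^{\kappa+2}LN^3\bar e\,q_{\max}$, where $q_{\max}=\max_jq_j$.
3. Input masks are uniform and independent of each other, of the input phases and of the keys.

Secret-key encryption satisfies the third assumption. Remark 1 treats public-key encryption. For a computation with $g$ gates, put
$$\nu(g)=g\,(2^{1-N}+2^{-\kappa}).$$

Theorems 1 and 2 hold for every nonzero ternary $s$. Privacy needs slightly more.

**Definition 2.** Fix a root $\zeta$ of $X^N+1$. The key $s$ is *regular* if
$$\|s^{-1}\|\le\frac{\log N}{2\sqrt N}\qquad\text{and}\qquad \frac N{\log N}\le|s(\zeta)|^2\le N\log N,$$
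where the inverse is taken in $K$.

A uniform ternary key is regular with probability $1-O(1/\log N)$ (Appendix B). Key generation can test this and resample.

### 2.3 Differential Privacy

Two random variables are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\varepsilon,\delta)$-DP* if its outputs on databases differing in one record are $(\varepsilon,\delta)$-indistinguishable.

We use advanced composition [10, Theorem 3.20]. For any $\delta'>0$, an adaptive sequence of $T$ steps, each $(\varepsilon_0,\delta_0)$-indistinguishable, has parameters
$$\Big(\varepsilon_0\sqrt{2T\ln(1/\delta')}+T\varepsilon_0(e^{\varepsilon_0}-1),\ T\delta_0+\delta'\Big).$$

Our adversary is the key holder, who generates the keys honestly. Its *view* consists of $s$, the evaluation keys and the output ciphertexts. It does not see the input ciphertexts, and does not collude with the server or the data contributors.

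## 3 Noise Analysis

### 3.1 Non-Redundant Circuits

A gate evaluated twice repeats its error, so some condition on the circuit is needed. Give each input and each switching gate a formal variable. The *symbol* of a ciphertext is a linear form over $K$, defined as follows.

- An input, or the output of a switching gate, has its own variable as its symbol.
- Linear combinations act linearly on symbols, and rescaling by $q$ divides the symbol by $q$.
- Adding a plaintext or dropping a prime leaves the symbol unchanged.

The symbol of a relinearization *gate* is the quadratic form $\sum_i\mathrm{sym}(\mathsf{ct}_i)\,\mathrm{sym}(\mathsf{ct}'_i)$. The symbol of any other gate is the symbol of its input.

Gates have the same *type* if they use the same key or rescale by the same prime. We call symbols of one type *independent* if they are linearly independent modulo each relevant prime ideal of $R$. For switching gates, the relevant ideals lie over the base primes. For rescalings by $q$, they lie over $q$.

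**Definition 3.** A circuit is *non-redundant* if the symbols of its gates of each type are independent.

For instance, one may compute all of $x^2$, $xy$ and $y^2$, but not all of $xz$, $yz$ and $(x+y)z$.

**Theorem 1.** *Under the standing assumptions, consider a non-redundant circuit with at most $k$ gates. The pair (evaluation keys, trace) is within statistical distance $\nu(k)$ of the pair (evaluation keys, independent ideal trace).*

### 3.2 The Key as a Hash Function

We first remove the discreteness of the key. Add independent uniform elements of $I$ to the $A_j$. The results $\tilde A_j$ are uniform on the torus $\mathbb T=R_{\mathbb R}/PQ_LR$, and they determine the real key.

The *smoothed evaluation* tracks masks and phases. At a switching gate it computes the mask and $\tau$ from
$$y=\sum_ju_j\tilde A_j\in\mathbb T$$
in place of $\sum_j u_jA_j$, and sets $\mu_{\rm out}=\mu_{\rm in}+\lfloor\tau s\rceil$.

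Put $\omega=LN^2\bar eq_{\max}/P$. In the smoothed evaluation and the ideal model, we *flag* a switching gate if some coefficient of $\tau$ or $\tau s$ is within $\omega$ of $\mathbb Z+\frac12$. We include these flags in the trace.

**Lemma 1.** *The real and smoothed evaluations have the same masks and phases until the first flag. In the ideal model, each gate is flagged with probability at most $2^{-\kappa}$.*

*Proof.* Given equal inputs, smoothing moves each coefficient of $a^*$ by at most $LNq_{\max}/(4P)\le\omega$. At an unflagged gate, $\lfloor a^*\rceil$ is therefore unchanged. The quantity rounded in (1) then moves by at most
$$\frac{LN^2q_{\max}}{4P}+\frac{LN\bar eq_{\max}}{2P}\le\omega$$
per coefficient, so its rounding is unchanged too.

In the ideal model, each coefficient of $\tau$ and of $\tau s$ is uniform modulo 1. A flag has probability at most $4N\omega\le2^{-\kappa}$. ∎

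Consequently, if the smoothed evaluation of $g$ gates is within $\eta$ of the ideal one, flags included, then the real evaluation is within $2\eta+g2^{-\kappa}$. We work with the smoothed evaluation from now on.

The *oracle experiment* replaces $y$ at each switching gate by a fresh uniform element of $\mathbb T$.

**Lemma 2.** *Let the inputs be independent of the keys. The smoothed evaluation and the oracle experiment can be coupled to agree on all masks, phases and rounding variables until some key receives a digit row in the $K$-span of its earlier rows.*

*Proof.* Condition on the inputs and on the answers $y$ so far, which determine the next row $u$. Inductively, each key vector $\tilde A$ is uniform on a coset of the closed subgroup of $\mathbb T^L$ annihilated by that key's earlier rows.

If $u$ is outside their span, some $w\in R^L$ is orthogonal to all of them and has $u\cdot w\ne0$. The subgroup contains $w\mathbb T$, and multiplication by $u\cdot w$ maps $\mathbb T$ onto itself. Hence $u\cdot\tilde A$ is uniform. Conditioning on its value preserves the inductive statement. ∎

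**Lemma 3.** *Run the oracle experiment with independent uniform input limbs. We allow two inputs to share some limbs, in which case their variables are identified modulo those primes.*

*(a) If the rescaling gates of each type have independent symbols, then all rounding variables are independent and have their ideal laws.*

*(b) Take at most $2k$ gates with the same key and independent symbols. Their digit rows, restricted to the base primes, are linearly independent over $K$ except with probability $8^k(32N)^{-N(k+1)}$.*

*Proof.* A uniform $y$ makes the output mask and the rounding variable of its gate uniform, and independent of each other and of the past. So the values of the variables have independent uniform limbs, which are also independent of the rounding variables of the switching gates. These values determine every mask.

Expose the limbs in the order $j=L,\dots,1$. We claim:

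> $(*)$ Modulo $q_j$, each mask of level at least $j$ equals its symbol evaluated at the $j$-th limbs, plus a term determined by higher limbs.

This follows by induction along the circuit. The only nontrivial step is rescaling by $q_l$ with $l>j$. It sends $a$ to $(a-[a]_{q_l})/q_l$, and $[a]_{q_l}$ is determined by the limbs with index at least $l$.

For (a), the rounding variable of a rescaling by $q_j$ is $-[a]_{q_j}/q_j$. By $(*)$ and independence of the symbols, these variables are jointly uniform given the higher limbs.

For (b), consider the matrix formed by the digit rows. For an automorphism key, apply $\sigma^{-1}$ to every entry, which preserves rank. By $(*)$, the entries of column $j$ are congruent modulo $q_j$ to polynomials in the $j$-th limbs. Their top-degree parts are the gate symbols.

Suppose the base columns exposed before column $j$ do not have full row rank. Choose a nonzero vector $h$ over $K$ annihilating them. Since $R$ is a Dedekind domain, we can scale $h$ to be integral and nonzero modulo every prime ideal over $q_j$.

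If column $j$ fails to increase the rank, then $h$ annihilates it too. Modulo each prime ideal over $q_j$, this says that a nonzero polynomial of degree at most two vanishes at a uniform point. The ring $R_{q_j}$ is a product of at most $N$ fields. Applying the Schwartz–Zippel lemma in each field bounds the probability by
$$(2/q_j)^N\le(32N)^{-N}.\tag{2}$$
Rank deficiency after $3k$ columns requires at least $k+1$ such failures, and there are at most $8^k$ choices for their positions. ∎

### 3.3 From Two Runs to One

The oracle experiment averages over the key. The next lemma lets us reveal it.

**Lemma 4.** *Let $Z,t,t'$ be independent, with $t$ and $t'$ identically distributed, and put $\Phi=\Phi(Z,t)$ and $\Phi'=\Phi(Z,t')$. Let $\pi_Z$ be a distribution determined by $Z$. Suppose that, given $Z$, both $\Phi$ and $\pi_Z$ are supported on a common set of size at most $S$.*

*Suppose also that $(\pi_Z,\Phi,\Phi')$ is within distance $\eta$ of a triple $(\pi,\Psi,\Psi')$ in which, given $\pi$, the variables $\Psi,\Psi'$ are independent samples from $\pi$. Then*
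$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\Phi\mid Z),\pi_Z\big)\le\sqrt{S\eta}.$$

*Proof.* Let $F(\pi,\phi,\phi')=\langle\mathbf 1_\phi-\pi,\mathbf 1_{\phi'}-\pi\rangle$, so that $|F|\le2$. Its expectation under the second triple is zero. Under the first it is $\mathbb E\|\mathrm{Law}(\Phi\mid Z)-\pi_Z\|_2^2$, which is therefore at most $4\eta$. Now use $\mathrm{TV}\le\frac12\sqrt S\,\|\cdot\|_2$ and Jensen's inequality. ∎

Given the earlier phases, a gate's output phase and flag can take at most $2(N+2)^N\le(2N)^N$ values. This is because each coefficient of $\tau s$ lies in $[-N/2,N/2]$. Put
$$\eta_0=k\,8^k(32N)^{-N(k+1)}.$$
Then
$$(2N)^{Nk}\eta_0\le16^{k}\,16^{-Nk}(32N)^{-N}\le(32N)^{-N}.\tag{3}$$

*Proof of Theorem 1.* Let $Z$ consist of the smoothed keys and the input phases. Let $t$ be the input masks, $\Phi$ the trace, and $\pi_Z$ the ideal law.

Then $(\Phi,\Phi')$ is the trace of two disjoint copies of the circuit, evaluated with the same keys. This doubled circuit is non-redundant. It uses at most $k$ keys, each at most $2k$ times.

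By Lemmas 2 and 3(b), it is within $\eta_0$ of the oracle experiment. There, by Lemma 3(a), the two traces are independent and ideal. Lemma 4 and (3) bound the smoothed distance by $2^{-N}$, and Lemma 1 completes the proof. ∎

The base primes can be chosen with $O(k\log(Nk))$ bits in total. For $k\le\mathrm{poly}(N)$, this order cannot be improved.

**Proposition 1.** *Let $s$ be regular, and allow any choice of moduli with $\log Q_L\le k(\frac12\log N-\log\log N)$. For some non-redundant circuit with $k$ gates, the distance in Theorem 1 is at least $1-2^{-kN}$.*

*Proof.* Apply $k$ automorphism gates in sequence to one input. Given the keys and the input phase, the real trace takes at most $Q_L^N$ values.

Multiplication by $s$ has determinant of absolute value $\mathcal N=\prod_{\zeta'}|s(\zeta')|$. Hence each ideal trace has probability at most $\mathcal N^{-k}$. The inequality of arithmetic and geometric means gives $\mathcal N^{-2/N}\le\|s^{-1}\|^2$, so $\mathcal N^{1/N}\ge2\sqrt N/\log N$. The real support therefore has ideal probability at most $2^{-kN}$. ∎

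### 3.4 Long Programs

The obstruction in Proposition 1 is a shortage of input entropy. A training algorithm has many inputs, and discards limbs of each in every iteration. We now use those limbs.

A *program* acts on ciphertext registers, initialized with the inputs, by two kinds of step.

An *in-place step* changes one register. It may multiply the register by a unit of $R_{Q_l}$, add a plaintext or a linear combination of other registers, rescale it, drop a prime, or discard it.

A *stage* evaluates a circuit on some registers, the *operands*. It adds the results to other registers, the *accumulators*, which the circuit does not read. It then erases its intermediate ciphertexts and drops some primes from the operands.

**Definition 4.** A stage is *admissible* if its gates can be partitioned into an ordered list of groups, with no gate depending on a later group, such that every group $G$ has the following properties.

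1. The *cone* of $G$, consisting of $G$ and all gates on which it depends, is non-redundant and has at most $k$ gates.
2. The first gate $g_G$ of $G$ is a switching gate. The symbols of the other gates of $G$ remain independent, type by type, after deleting all monomials that contain no variable of a gate in $G$.
3. There is an operand $x_G$ on which no earlier group depends. Call a prime *private* if it divides the modulus at $g_G$ and is dropped from $x_G$ at the end of the stage. The symbol of $g_G$ involves $x_G$ modulo every prime ideal over a private prime, and
$$\prod_{q\text{ private}}(q/2)\ \ge\ 8(2N)^{|G|}.$$

For a group consisting of one multiplication, a single private prime $q\ge64N^2$ satisfies the last inequality.

**Theorem 2.** *Under the standing assumptions, consider a program with $g$ gates whose stages are all admissible. The triple (evaluation keys, trace, final masks) is within distance $\nu(g)$ of a triple with independent components: the evaluation keys, an ideal trace, and independent uniform masks.*

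*Proof.* Call a state *ideal* if the smoothed keys, the trace so far and the current masks have the claimed joint law. The initial state is ideal. We show that one step takes an ideal state to within $2^{-N}$ per group of an ideal state. The triangle inequality and Lemma 1 then give the theorem.

In-place steps preserve the ideal state exactly. The linear ones permute or project the masks. For rescaling, $a\mapsto(\lfloor a/q_l\rceil,[a]_{q_l})$ is a bijection from $R_{Q_l}$ to $R_{Q_{l-1}}\times R_{q_l}$.

Now consider a stage and one of its groups $G$. Let $H$ be the rest of its cone, and $\Phi_G$ the trace of $G$. Let $t$ consist of the private limbs of $x_G$. Let $Z_G$ consist of the smoothed keys, the trace before the stage, and all operand limbs other than $t$.

The evaluation of every earlier group, and hence of $H$, is determined by $Z_G$. So is the ideal law $\pi_G$ of $\Phi_G$ given the preceding phases.

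*Doubling the group.* To apply Lemma 4, evaluate $H$, $G$ and a copy $G'$ in which $x_G$ has fresh private limbs $t'$. Omit the copy $g'_G$ of the first gate for the moment.

The remaining gates have independent symbols, type by type. Indeed, take a linear relation among them. Variables of gates in $G'$ occur only in symbols of $G'$, so property 2 forces the coefficients on $G'\setminus\{g'_G\}$ to vanish. Property 1 then forces all other coefficients to vanish.

Since $g'_G$ is not a rescaling, Lemma 3(a) applies. In the oracle experiment, the traces of $G$ and $G'$ are therefore independent samples from $\pi_G$, given the operand phases and the trace of $H$. By Lemma 3(b), except with probability $\eta_0$, each key's rows other than that of $g'_G$ are independent on the base columns.

*The omitted row.* The inputs to $g_G$ and $g_G'$ are linear combinations of operands and outputs of $H$. Their digit rows therefore agree outside the private columns, and in particular on all base columns.

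Consider a private column $j$. By $(*)$ and property 3, the difference of the two entries is congruent to a nonzero polynomial of degree at most two in the $j$-th limbs, modulo each prime ideal over $q_j$. For an automorphism gate we first apply $\sigma^{-1}$. As in (2), the difference vanishes with probability at most $(2/q_j)^N$, given the higher limbs.

If the difference is nonzero in some private column, then adding the omitted row preserves independence. By Lemma 2, we may apply Lemma 4 with
$$\eta=\eta_0+\prod_{q\text{ private}}(2/q)^N,\qquad S=(2N)^{N|G|}.$$
By (3) and property 3, $S\eta\le(32N)^{-N}+8^{-N}\le4^{-N}$. Hence
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\Phi_G\mid Z_G),\pi_G\big)\le2^{-N}.\tag{4}$$

*Combining the groups.* Let $Y$ consist of the smoothed keys, the trace before the stage, and the operand limbs that survive the stage. Together, $Y$ and the traces of the groups before $G$ are a function of $Z_G$, and they determine $\pi_G$. By convexity, (4) remains true when we condition only on them. The chain rule for statistical distance shows that the stage's trace is ideal given $Y$, up to $2^{-N}$ per group.

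Finally, the old accumulator masks are uniform and independent of the keys, the earlier trace and the operand masks. They act as one-time pads, so the new accumulator masks are uniform and independent of $Y$ and of the stage's trace. ∎

**Remark 1 (Public-key encryption).** Suppose inputs are encrypted modulo $PQ_L$, divided by $P$ with rounding, and then shifted by the plaintext. Before division, the mask is $a'=va+e'$, where $a$ is the mask of the public key and $v$ is the ternary encryption randomness. The phase has coefficients at most $(2N+1)\bar e$.

As in Lemma 1, the result is a fixed efficient function of $(a',s)$ and the plaintext, unless an efficiently testable flag occurs. Under Ring-LWE with secret $v$, the element $a'$ is pseudorandom even given $s$. For uniform $a'$, the flag has probability $O(2^{-\kappa})$, and the final mask is uniform and independent of the phase. For polynomial-size computations and large $\kappa$, Theorems 1 and 2 therefore hold with computational indistinguishability for such inputs.

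## 4 Differential Privacy Analysis

We can now work in the ideal model. The noise there is discrete, bounded and not Gaussian, and we analyze it as it is. Throughout this section, $s$ is regular.

**Lemma 5.** *In the ideal model, a multiplication outputs $w=\lfloor y+\tau s\rceil$, where $y=\mu_{\rm in}/q$ and $\tau$ is uniform on $I$. For every $y$, the vector $w$ has mean $y$ and covariance $(M_sM_s^\top+\mathrm{Id})/12$, where $M_s$ is the matrix of multiplication by $s$. Moreover, $\mathrm{TV}(w,w+X^j)\le1-1/N$ for every $j$.*

*Proof.* Let $\tau_1,\tau_2$ be the rounding variables of the two gates. Since $q$ is odd, $\lfloor\lfloor x\rceil/q\rceil=\lfloor x/q\rceil$. This gives the formula with $\tau=\tau_2+\tau_1/q$, which is uniform on $I$.

Multiplication by $s$ is a surjective endomorphism of $R_{\mathbb R}/R$. So the residual $r=w-y-\tau s$ is uniform on $I$. A regular $s$ has at least two nonzero coefficients. Each coefficient of $r$ therefore stays uniform given any one coefficient of $\tau$, and $r$ and $\tau$ are uncorrelated. This gives the moments.

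Shifting $w$ by $X^j$ amounts to shifting $\tau$ by $c=X^js^{-1}$. Regularity gives $\|c\|_\infty\le\frac12$ and $\|c\|_1\le\frac12\log N$. The overlap of $I$ and $I+c$ has volume $\prod_i(1-|c_i|)\ge4^{-\|c\|_1}\ge1/N$. ∎

**Lemma 6.** *Let $U_1,\dots,U_r$ be independent integer vectors with $\mathrm{TV}(U_b,U_b+v)\le1-\theta$ for each $b$, and let $U$ be their sum.*

*(a) $\mathrm{TV}(U,U+v)\le(\theta r)^{-1/2}$.*

*(b) Let $\theta=\frac12$, $\varepsilon_0\le1$ and $\delta_0\le\frac12$. If $r\ge C\ln(1/\delta_0)/\varepsilon_0^2$, then $U$ and $U+v$ are $(\varepsilon_0,\delta_0)$-indistinguishable.*

*Proof.* The function $f_b(x)=\min(\Pr[U_b=x],\Pr[U_b=x+v])$ has total mass at least $\theta$, and
$$\tfrac12\big(f_b(x)+f_b(x-v)\big)\le\Pr[U_b=x].$$
Thus, with probability at least $\theta$, we can generate $U_b$ by sampling from the normalized $f_b$ and adding $v$ times a fair bit. Given everything except these bits, $U$ is a constant plus $v\cdot\mathrm{Bin}(J,\frac12)$, where $J$ stochastically dominates $\mathrm{Bin}(r,\theta)$.

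A unit shift moves $\mathrm{Bin}(J,\frac12)$ by its largest atom, which is at most $(J+1)^{-1/2}$. Since $\mathbb E(J+1)^{-1}\le(\theta r)^{-1}$, part (a) follows.

For (b), $J\ge r/4$ except with probability $e^{-r/8}$. Consecutive binomial probabilities have ratio $(J-j+1)/j$, which lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$ when $|j-J/2|\le\varepsilon_0J/10$. Hoeffding's inequality bounds the probability of the remaining $j$. ∎

Lemma 6 turns a constant bound on statistical distance into an exponentially small $\delta_0$. The next lemma supplies the constant bound.

**Lemma 7.** *Let $W$ be a sum of $h\ge2$ independent vectors in $R^d$. Suppose each has $d$ independent entries of the form in Lemma 5, with arbitrary centers $y$. For every $v\in R^d$,*
$$\mathrm{TV}(W,W+v)\le C\,\|v/s\|\,h^{-1/2}+C\,(N^2d)^{3/2}h^{-1/6}.$$

*Proof.* See Appendix A. ∎

An *aggregation program* has *model registers*, initialized independently of the data, and separate registers for each of $n$ records. Encryption errors are independent across registers and independent of the data. Record registers change only by dropping primes, and in-place updates of the model involve only model registers.

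The program has $T$ stages, all admissible. In each stage, every record $i$ has its own circuit, which reads only that record and the model. This circuit ends in $d$ parallel multiplications. Their outputs, with centered phases $w_i\in R^d$, are added to $d$ model registers common to all records. The program returns the model registers.

**Theorem 3.** *Under the standing assumptions, let $s$ be regular and consider an aggregation program with $g$ gates. Suppose $\|w_i/s\|\le\Gamma$ for every record and stage, in every ideal execution on every database. If $\varepsilon\le1$, $\delta\le\frac12$ and*
$$n\ \ge\ C\big(\Gamma^2+(N^2d)^9\big)\,\frac{T\ln^2(2T/\delta)}{\varepsilon^2},$$
*then the key holder's view is $(\varepsilon,\delta+4\nu(g))$-DP.*

*Proof.* By Theorem 2, the view is within $\nu(g)$ of one generated from the ideal model phases and data-independent randomness. Passing between the two costs at most $(1+e^\varepsilon)\nu(g)\le4\nu(g)$. It therefore suffices to prove $(\varepsilon,\delta)$-DP in the ideal model, even when the sum $\sum_iw_i$ is revealed at every stage.

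Let two databases differ in record 1. Fix the encryption errors and all rounding variables, except those in the final multiplications of records $2,\dots,n$. These fixed quantities have the same law under both databases. By convexity, it suffices to prove the claim for each choice of them.

The earlier sums now determine the model phases at the current stage. They also determine record 1's contribution, $w_1$ or $w_1'$. If a history would violate the bound $\Gamma$ on this contribution, replace the contribution by zero. This changes neither execution, and makes the bound hold for all histories.

Given the history, the two current sums are $w_1+W$ and $w_1'+W$. Here $W$ is a sum of $n-1$ vectors as in Lemma 7, with the same law in both cases. The shift $v=w_1'-w_1$ satisfies $\|v/s\|\le2\Gamma$.

Split the summands into batches of size $h=\lceil C(\Gamma^2+(N^2d)^9)\rceil$, ignoring any remainder. By Lemma 7, shifting a batch by $v$ moves it by at most $\frac12$. Set
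$$\delta_0=\frac{\delta}{2T},\qquad\varepsilon_0=\frac{\varepsilon}{4\sqrt{T\ln(2/\delta)}}.$$
The hypothesis on $n$ provides enough batches for Lemma 6(b). Advanced composition with $\delta'=\delta/2$ completes the proof. ∎

**Remark 2.** The variance of the final output can depend heavily on the data, as observed in [20]. In the proof above, all earlier noise affects only the centers $y$ and the shift $v$. Lemma 7 holds uniformly in the centers, so no term for message dependence arises.

## 5 Case Study

Fix $\lambda>0$ and a polynomial $f$ whose derivative $p$ has degree $D\ge1$ and leading coefficient $c_D$. Constants in this section may depend on $f$ and $\lambda$. For records with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $|y_i|\le1$, consider
$$J(\beta)=\frac\lambda2\|\beta\|^2+\frac1n\sum_{i=1}^nf(\beta\cdot x_i-y_i).$$
Put $r_0=\lambda^{-1}\max_{|z|\le1}|p(z)|$, and assume that $p'\ge0$ on $[-2r_0-2,\,2r_0+2]$.

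This covers ridge regression. It also covers polynomial surrogates for the logistic loss that are convex on this interval, with labels absorbed into $x_i$.

On the ball of radius $2r_0+1$, the Hessian of $J$ has eigenvalues between $\lambda$ and a constant $\Lambda$. Let $\beta^*$ minimize $J$ on this ball. Strong convexity gives $\|\beta^*\|\le\|\nabla J(0)\|/\lambda\le r_0$, so $\nabla J(\beta^*)=0$.

We encode a number $x$ by rounding the polynomial whose slots equal $\Delta x$ at $\zeta$ and $\bar\zeta$, and zero elsewhere. A constant $x$ is added as the integer $\lfloor\Delta x\rceil$. Encryption errors have coefficients at most $N$.

Each feature $x_{ij}$ is encrypted twice, independently, and we call the second ciphertext $x'_{ij}$. The initial encryptions of zero come from a contributor and are not shown to the key holder.

**Algorithm 1** Encrypted gradient descent with momentum $\gamma=\alpha\lambda/6$.

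Start with $\beta=v=0$, and repeat the following $T$ times.

1. For each $j$, set $v_j\leftarrow\mathsf{Rescale}(\lfloor\gamma\Delta\rceil v_j-\lfloor\alpha\lambda\Delta\rceil\beta_j)$.
2. For each record $i$:
   - compute $z_i=\sum_j\beta_jx_{ij}-y_i$, using one multiplication for the inner product;
   - compute $h_i=p(z_i)/c_D$ by Horner's rule, using $D-1$ multiplications;
   - set $\hat h_i=\mathsf{Rescale}(c\,h_i)$, where $c=-\alpha c_D\Delta/n$;
   - for each $j$, add $w_{ij}=\mathsf{Mult}(\hat h_i,x'_{ij})$ to $v_j$.
3. Drop all registers to the level of the $w_{ij}$, and set $\beta\leftarrow\beta+v$.

Return $\beta$. The key holder decodes $\hat\beta=\mathrm{Re}\,\beta(\zeta)/\Delta$.

**Theorem 4.** *Let $f$ and $\lambda$ be as above. Let $\varepsilon\le1$, $\delta\le1/n$ and $n\ge(Nd\ln(1/\delta)/\varepsilon)^C$. There are data-independent choices of $\alpha$, $\Delta$, $T=O(\log n)$ and $L=6D+9+T(D+2)$ primes with the following property.*

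*For every regular key, and under standing assumptions 2 and 3, the key holder's view of Algorithm 1 is $(\varepsilon,\delta+4\nu)$-DP, where $\nu=\nu(O(ndT))$. Moreover,*
$$\mathbb E\|\hat\beta-\beta^*\|^2=O\!\left(\frac{d\,\log n\,\log^2N\,\ln^2(1/\delta)}{\varepsilon^2n^2}+\nu\right).$$

The rate $d/(\varepsilon n)^2$ is optimal for general Lipschitz, strongly convex empirical risk minimization when $\delta=o(1/n)$, even with a trusted curator [2]. The algorithm spends no levels beyond its multiplicative depth, and uses only $6D+9$ base primes.

*Proof.* Write $\mathsf{poly}$ for a fixed power of $Nd\ln(1/\delta)/\varepsilon$, which may change between occurrences. Take $k=2D+3$ and $T=\lceil C\log n\rceil$, and put
$$\Delta_0=\frac{n^{3/2}N\varepsilon}{C\sqrt{T\log N}\,\ln(1/\delta)}.$$
The interval $[\Delta_0/2,\Delta_0]$ contains $\Omega(\Delta_0/\log\Delta_0)$ primes. By the pigeonhole principle, some $\Delta$ in this interval has $L$ of them in the range $\Delta(1\pm n^{-5/4})$. We use these as the $q_j$.

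Since $\Delta/n$ is large, we can choose $\alpha\in[\frac1{2\Lambda},\frac1\Lambda]$ so that $c$ is a nonzero integer. Both $c$ and $\lfloor\gamma\Delta\rceil$ are nonzero and smaller in absolute value than every $q_j$, so they are units.

*Admissibility.* Step 1 and the final addition consist of in-place steps. Step 2, followed by the drop, is a stage with accumulators $v_j$.

For each record, form a group $G_i$ from the $2D+1$ gates computing $\hat h_i$, with operand $x_{i1}$. Follow it by $d$ groups $G_{ij}$, each a single multiplication with operand $x'_{ij}$. Every cone has at most $k$ gates.

Let $Z_1,\dots,Z_D$ be the variables of the relinearizations in $G_i$. The relinearization symbols in the cone of $G_{ij}$ contain, in order, the monomials
$$\beta_1x_{i1},\quad Z_1Z_1,\quad Z_2Z_1,\quad\dots,\quad Z_{D-1}Z_1,\quad Z_Dx'_{ij}.$$
When $D=1$, only the first and last are present. Each monomial has a unit coefficient and occurs in no other symbol of this list.

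The rescalings in a cone use distinct primes. Each has a symbol containing a variable of its own group with a unit coefficient. Properties 1 and 2 of Definition 4 follow.

The group $G_i$ has $D+2$ private primes, and $G_{ij}$ has one. Property 3 holds because $\Delta\ge128N^2$. So Algorithm 1 is an aggregation program.

*One iteration.* Evaluate all phases at $\zeta$ and divide by $\Delta$, so that $\beta_t,v_t\in\mathbb C^d$. Suppose for now that these are bounded by constants. Then no phase wraps around the modulus.

Each encoding, encryption and rounding error is at most $\mathsf{poly}/\Delta$. Each rescaling also introduces a factor $\Delta/q_l=1+O(n^{-5/4})$. Hence $h_i$ differs from $p(\beta_t\cdot x_i-y_i)/c_D$ by at most $\mathsf{poly}\cdot n^{-5/4}$.

Let $\rho_i$ and $\rho_{ij}$ be the unnormalized slot errors of the rescaling that produces $\hat h_i$ and of the multiplication that produces $w_{ij}$. Then
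$$\frac{w_{ij}(\zeta)}\Delta=-\frac\alpha n\,p(\beta_t\cdot x_i-y_i)\,x_{ij}+\frac{\rho_ix_{ij}+\rho_{ij}}\Delta+O(\mathsf{poly}\cdot n^{-9/4}).\tag{5}$$
Summing over the records gives
$$v_{t+1}=\gamma v_t-\alpha\nabla J(\beta_t)+\xi_t,\qquad\beta_{t+1}=\beta_t+v_{t+1}.\tag{6}$$
Here $\|\xi_t\|\le\mathsf{poly}\cdot n^{-1/2}$ in every execution, real or ideal.

In the ideal model, each $\rho$ has mean zero given all earlier gates. For multiplications, this is Lemma 5. For a plain rescaling, both $\tau$ and each coefficient of the rounding residual are uniform on symmetric grids.

Each $\rho$ has the form $\tau(\zeta)s(\zeta)+r(\zeta)$, with $\mathbb E|\tau(\zeta)|^2\le N/12$ and $|r(\zeta)|\le N/2$. Regularity gives $\mathbb E|\rho|^2=O(N^2\log N)$. By orthogonality of martingale differences,
$$\mathbb E\|\xi_t\|^2=O\!\left(\frac{ndN^2\log N}{\Delta^2}\right)+\mathsf{poly}\cdot n^{-5/2}=O\!\left(\frac{dT\log^2N\,\ln^2(1/\delta)}{\varepsilon^2n^2}\right).\tag{7}$$

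*Stability.* Put $V(u,w)=\|u\|+\frac{\alpha\lambda}2\|w\|$. Let $H$ be real symmetric with eigenvalues in $[\lambda,\Lambda]$, and let
$$w'=\gamma w-\alpha Hu+\xi,\qquad u'=u+w'.$$
Then $\|u'\|\le(1-\alpha\lambda)\|u\|+\gamma\|w\|+\|\xi\|$ and $\|w'\|\le\|u\|+\gamma\|w\|+\|\xi\|$. Since $\gamma=\alpha\lambda/6$ and $\alpha\lambda\le1$,
$$V(u',w')\le(1-\alpha\lambda/2)\,V(u,w)+2\|\xi\|.\tag{8}$$

Let $(\bar\beta_t,\bar v_t)$ be the noiseless iterates. Apply (8) to $(\bar\beta_t-\beta^*,\bar v_t)$, with $H$ the average Hessian on the segment from $\beta^*$ to $\bar\beta_t$. By induction,
$$\|\bar\beta_t-\beta^*\|\le(1-\alpha\lambda/2)^tr_0.$$
In particular, these iterates stay in the ball, and $\|\bar\beta_T-\beta^*\|\le n^{-2}$.

Next apply (8) to $V_t=V(\beta_t-\bar\beta_t,\,v_t-\bar v_t)$, with $H=\nabla^2J(\bar\beta_t)$. The Taylor remainder is $O(V_t^2)$. While $V_t$ is below a small constant,
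$$V_{t+1}\le(1-\alpha\lambda/4)V_t+2\|\xi_t\|.$$
Since $V_0\le\mathsf{poly}/\Delta$, induction gives $V_t\le\mathsf{poly}\cdot n^{-1/2}$ in every execution.

The same argument applies in every slot other than $\zeta$ and $\bar\zeta$, with the all-zero database. Running the induction in all slots together justifies the boundedness assumed above.

Minkowski's inequality and (7) now give the stated error in the ideal model. The error is always bounded, so Theorem 2 transfers this estimate to the real execution at a cost of $O(\nu)$.

*Privacy.* By (5), $\|w_i(\zeta)\|=O(\Delta/n)+\mathsf{poly}$. In every slot other than $\zeta$ and $\bar\zeta$, the features are zero and $w_i$ has norm at most $\mathsf{poly}$. By regularity,
$$\|w_i/s\|^2=\frac1N\sum_{\zeta'}\frac{\|w_i(\zeta')\|^2}{|s(\zeta')|^2}=O\!\left(\frac{\Delta^2\log N}{n^2N^2}\right)+\mathsf{poly}.$$
Our choice of $\Delta_0$ and the lower bound on $n$ therefore satisfy the hypothesis of Theorem 3. ∎

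## 6 Conclusion

For the circuits and programs studied here, the independence heuristic for CKKS is a theorem, and it remains true when the keys are known. The evaluation key extracts fresh rounding errors from the limbs that the computation discards. With enough records, these errors make a deterministic training circuit private against the key holder, at the accuracy of a trusted curator up to logarithmic factors.

## 7 Further Work

**Practical Privacy Parameters.** The term $(N^2d)^9$ comes entirely from Lemma 7, which we have not optimized. A sharp local limit theorem for sums of rounding errors would be the main step towards realistic database sizes.

**Other Circuits.** Proposition 1 rules out full statistical independence for large circuits with little input entropy. Limited or computational independence might still hold for them. Bootstrapping and single-digit key switching also remain open.

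**Other Adversaries.** Our guarantee needs the input ciphertexts to stay hidden from whoever sees the decrypted model. Returning that model to the server raises the separate issues studied in [15,16].

## A Proof of Lemma 7

Put $M=Nd$ and identify $R^d$ with $\mathbb Z^M$. Write $W=W'+W''$, where each part has at least $h/3$ summands. Fix a set $A\subseteq\mathbb Z^M$ and let $F(x)=\Pr[x+W'\in A]$.

By Lemmas 5 and 6(a), changing one coordinate of $x$ by one changes $F$ by at most $C\sqrt{N/h}$. Hence $F$ is $C\sqrt{NM/h}$-Lipschitz in the Euclidean norm. Extend it to a function $\mathbb R^M\to[0,1]$ with the same Lipschitz constant.

Let $G$ be Gaussian with the mean and covariance of $W''$. We claim that every 1-Lipschitz function $\varphi$ satisfies
$$|\mathbb E\varphi(W'')-\mathbb E\varphi(G)|\le CNMh^{1/3}.\tag{9}$$

Each centered summand has norm at most $b=N\sqrt M$. A centered Gaussian with the same covariance has third absolute moment at most $Cb^3$.

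Let $\varphi_t$ be the convolution of $\varphi$ with the Gaussian of covariance $t^2\mathrm{Id}$. Then $|\varphi_t-\varphi|\le t\sqrt M$. The third derivative of $\varphi_t$ in any unit direction is at most $C/t^2$, as one sees by placing one derivative on $\varphi$ and two on the Gaussian.

Replace the summands one at a time by Gaussians with the same first two moments. Taylor's theorem bounds the left side of (9) by
$$2t\sqrt M+Chb^3/t^2.$$
Taking $t=bh^{1/3}$ proves the claim.

Apply (9) to $F$ and to $F(\cdot+v)$. This gives
$$|\Pr[W+v\in A]-\Pr[W\in A]|\le\mathrm{TV}(G,G+v)+C(NM)^{3/2}h^{-1/6}.$$
By Lemma 5, the covariance of $G$ is block diagonal, and each block dominates $(h/36)M_sM_s^\top$. Therefore $\mathrm{TV}(G,G+v)\le C\|v/s\|h^{-1/2}$. ∎

## B Most Keys Are Regular

**Lemma 8.** *A uniform ternary $s$ is regular with probability $1-O(1/\log N)$.*

*Proof.* Every slot $s(\zeta')$ has the law of $\sum_{j<N}s_je^{i\pi j/N}$. At a frequency in $\mathbb R^2$ with length $r$ and angle $\phi$, its characteristic function is
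$$\prod_j\frac{1+2\cos\theta_j}{3},\qquad\theta_j=r\cos(\pi j/N-\phi).$$
Its modulus is at most $\exp\big(-c\sum_j(1-\cos\theta_j)\big)$ for an absolute constant $c>0$.

For $r\le\pi$, the sum is $\Omega(r^2N)$, since $\sum_j\theta_j^2=r^2N/2$.

For $\pi<r\le N/10$, consider the $\pi$-periodic function $x\mapsto1-\cos(r\cos x)$. Its mean is $1-J_0(r)\ge\frac12$, where $J_0$ is the Bessel function. Its variation over a period is at most $2r$. The sum is therefore at least $N/2-2r\ge3N/10$.

Esseen's inequality [23, Lemma 7.17] bounds the probability of a disc of radius $t$ by $Ct^2$ times the integral of the modulus of the characteristic function over the disc of radius $1/t$. Hence
$$\Pr[|s(\zeta')|^2\le x]\le Cx/N\qquad\text{for }x\ge100/N^2.\tag{10}$$

By a union bound, every slot has $|s(\zeta')|^2>100/N^2$, except with probability $O(N^{-2})$. Integrating (10) gives
$$\mathbb E\min\big(|s(\zeta')|^{-2},\,N^2/100\big)=O\big((\log N)/N\big).$$
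Since $\|s^{-1}\|^2=N^{-1}\sum_{\zeta'}|s(\zeta')|^{-2}$, Markov's inequality shows that the first regularity condition fails with probability $O(1/\log N)$.

The lower bound on $|s(\zeta)|^2$ fails with probability $O(1/\log N)$ by (10). The same holds for the upper bound by Markov's inequality, since $\mathbb E|s(\zeta)|^2=2N/3$. ∎
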